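# Analyzing the cost of nearest neighbor condensing under label noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The condensed nearest neighbor rule discards observations while still classifying the whole training set correctly. Hart, who introduced it in 1968, left open how many observations it keeps and how much accuracy it loses. We determine how both quantities depend on the dimension $d$ and the noise level $p$, for every distribution whose predictors have a density. As the noise vanishes, the asymptotic error is $(1+\kappa_d)p$ and the fraction kept is $\kappa_d\,p\log(1/p)$ to first order. Here $\kappa_1=2/(1+\log 2)$, and $\kappa_d$ equals $(4/3)^{d/2}$ up to a polynomial in $d$. For all $d$ and $p$ simultaneously, both quantities equal $\min\{(4/3)^{d/2}p,\sqrt p\}$ up to powers of $\log(1/p)$. The sharp base comes from an inequality for cuts of arbitrary convex bodies. Finally, on uniform predictors with sufficiently rare random labels, the smallest consistent subset has the same size and error up to logarithms.

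## 1. Introduction

Nearest neighbor (NN) classifiers must store their training data, so it is common to keep only part of it. The same step is used to thin out the majority class in imbalanced problems (e.g., Kubat and Matwin, 1997). The usual requirement is that the retained subset be *consistent*, meaning that its NN rule classifies every training observation correctly.

The original method is the condensed nearest neighbor (CNN) rule of Hart (1968). It stores the first observation and then cycles through the data, storing each observation that the current store misclassifies. It stops when a full pass adds nothing.

The full NN rule has asymptotic error at most twice the Bayes error in every dimension (Cover and Hart, 1967). Since the condensed rule agrees with it on the training data, one might expect a similar guarantee. Hart left the size of the store and the increase in error as open questions.

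We show that the factor of two fails in every dimension, and we identify what replaces it. We begin with a single minority observation, then treat general noisy distributions, and then compare CNN with the smallest consistent subset. We close by discussing the scope of the results.

## 2. Literature review

Most theory for condensing concerns the worst case. Finding a smallest consistent subset is NP-hard (Wilfong, 1991; Zukhba, 2010). Gottlieb et al. (2018) gave an approximation algorithm whose guarantee depends on the margin and is exponential in the doubling dimension, together with a nearly matching hardness result. Flores-Velazco and Mount (2019) bounded the subset sizes of several later heuristics.

Two papers are especially close to ours. Christiansen (2013) bounded the size of the CNN store by a perceptron mistake bound, which again depends on a margin. He noted that the online version grows linearly when the classes overlap, but gave no rate. Gottlieb et al. (2023) proved Bayes consistency for a weighted form of condensing when the labels are deterministic. Other prototype rules handle noise by giving up agreement with the training labels (Devroye et al., 1996, Chapter 19; Györfi and Weiss, 2021; Kerem and Weiss, 2023). None of these results gives the error or size of a consistent subset under noise.

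Several of our tools are borrowed. Phelps et al. (2025) measured the bias of decision trees through the expected volume awarded to a lone minority observation, and we compute the same quantity for CNN. We construct that volume by coupling from the past (Propp and Wilson, 1996). Our lower bounds adapt the covering argument for spherical codes (e.g., Wyner, 1965), where $(4/3)^{d/2}$ is a familiar constant. Our upper bounds use a positive definite kernel in the manner of Sidelnikov (1974), the leave-one-out argument of Vapnik and Chervonenkis (1974), and the algorithm of Kleitman and Winston (1982).

## 3. Investigating the cost under different scenarios

We write $|A|$ for volume, $\#A$ for cardinality and $B(x,r)$ for an open Euclidean ball. The *cell* of a stored point is its open Voronoi cell in the current store. Logarithms are natural. The constants $c,C>0$ are absolute, while $C_d$ may depend on $d$. Throughout,
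$$\theta=(3/4)^{d/2}.$$

### 3.1 A special case: One minority observation

Suppose that a point with label 1 is stored at the origin and all other points have label 0. Let
$$H_z=\{y:\|y\|<\|y-z\|\}=\{y:2\langle y,z\rangle<\|z\|^2\}.$$
The cell of the origin is the intersection of the sets $H_z$ over the accepted points $z$. A new point is accepted exactly when it lies in this cell.

Put $r=R/(4\sqrt d)$. We say that a list of points in $B(0,R)$ *begins with a cage* if its first $2d$ points lie one in each of the balls $B(\pm re_j,r/(10d))$.

**Lemma 1** *Suppose that the points presented in $B(0,R)$ begin with a cage and follow the acceptance rule, while arbitrary points outside $B(0,R)$ are accepted at arbitrary times. The outside points do not affect which inside points are accepted. Once the cage is complete, they do not affect the cell either, and the cell lies in $B(0,R/4)$.*

**Proof:** An outside point $w$ has $H_w\supset B(0,R/2)$, and this ball contains the cage. Distinct cage points satisfy $\langle z,z'\rangle\le0.21r^2<\|z'\|^2/2$. Thus all cage points are accepted.

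For any $y$, some cage point has $\langle y,z\rangle\ge0.9r\|y\|/\sqrt d$. If $y\in H_z$, this gives $\|y\|<0.68\sqrt d\,r<R/4$. From then on, the outside half-spaces are redundant. □

Let points arrive according to a unit-rate Poisson process $\Pi$ on $\mathbb R^d\times(0,\infty)$, and let $R_k=(8\sqrt d)^k$. A cage in $B(0,R_k)$ avoids $B(0,R_{k-1})$, so it is independent of the sequence of positions in that smaller ball. The cage events for different $k$ are therefore independent, with a common positive probability. Almost surely, infinitely many occur.

For each radius with a cage, run the rule on that ball alone. By Lemma 1 these runs agree, and their union is the unique subset of $\Pi$ that obeys the rule everywhere. Let $K_t$ be its cell at time $t$. By uniqueness, the law of $K_t$ is rotation invariant and equals that of $t^{-1/d}K_1$. Define
$$\kappa_d=\mathbb E|K_1|.$$

To control large cells, give each point label 1 independently with probability $p\le1/2$ (for now, $p=0$). Consider the points that arrive by time 1, and let $a$ be their distance from the origin. Let $U$ be the supremum of the volumes of open convex sets that contain $B(0,\min\{a/2,1\})$ and no point with label 0. Appendix 2 shows that $\mathbb EU^2\le C_d$. Since $|B(0,a/2)|\le|K_1|\le U$, both $|K_1|$ and $\log|K_1|$ are integrable.

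The next lemma, proved in Appendix 1, is the source of the sharp exponent.

**Lemma 2** *Let $\mu$ be the uniform distribution on a bounded open convex set $V$ containing the origin, and let $b(z)=\mu(V\setminus H_z)$. For $0<\gamma<1$,*
$$\mu\{z:b(z)<\beta(\gamma)\}\le\gamma,\qquad\text{where}\quad\beta(\gamma)=\frac{c\,\gamma\,\theta}{d\log(4d/\gamma)}.$$

**Theorem 1** *We have $\kappa_1=2/(1+\log2)$. For every $d$, $\kappa_d>1$ and*
$$\frac{(4/3)^{d/2}}{4(d+1)}\le\kappa_d\le Cd\log(2d)\,(4/3)^{d/2}.$$

**Proof:** By scaling, $\mathbb E\log|K_t|$ falls by $\log2$ between times 1 and 2. Summing the expected jumps gives
$$\log2=\mathbb E\int_1^2\!\!\int_{K_t}\log\frac{|K_t|}{|K_t\cap H_z|}\,dz\,dt.\tag{1}$$
By Lemma 2, the inner integral is at least $|K_t|\beta(1/2)/2$. Since $\mathbb E|K_t|=\kappa_d/t$, we obtain $\kappa_d\le2/\beta(1/2)$, which is the upper bound.

When $d=1$, apply the same identity to the right endpoint $y$ of $K_t$. An accepted $z\in(0,y)$ moves it to $z/2$, and $\int_0^y\log(2y/z)\,dz=(1+\log2)y$. Hence each side of $K_1$ has mean length $1/(1+\log2)$.

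For the lower bound, write $v(z)=|B(0,\|z\|)|$ and $\mathbb P(z\in K_1)=\psi(v(z))$. The function $\psi$ is nonincreasing and has integral $\kappa_d$. The points accepted by time 1 therefore have intensity
$$\int_0^1\psi(tv(z))\,dt\le\min\{1,\kappa_d/v(z)\}.$$
Take $y$ with $v(y)=2\kappa_d$. Then $\mathbb P(y\notin K_1)\ge1/2$, and this event requires an accepted point within $\|y\|$ of $y$. Thus
$$\frac12\le\int_{B(y,\|y\|)}\min\Big\{1,\frac{\|y\|^d}{\|z\|^d}\Big\}dz=\int_1^\infty\frac{d}{s^{d+1}}\,\big|B(y,\|y\|)\cap B(0,s\|y\|)\big|\,ds.$$
A point of this intersection satisfies $\|z-y/2\|^2\le(\frac14+\frac{s^2}2)\|y\|^2\le\frac34s^2\|y\|^2$. The intersection therefore has volume at most $2\kappa_d\min\{\theta s^d,1\}$. Splitting the integral at $s=2$ gives $1/2\le2\kappa_d(d\theta\log2+2^{-d})\le2\kappa_d(d+1)\theta$.

Finally, $K_1$ contains the Voronoi cell of the origin among all arrivals up to time 1, whose mean volume is $\int e^{-v(y)}dy=1$. With positive probability, the arrivals in $B(0,1)$ are a cage, with cell $P$, followed by a single point of $2P\setminus P$. That point is rejected although its bisector cuts $P$. Hence $\kappa_d>1$. □

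### 3.2 The noisy case

Now consider $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $X$ has a density $f$. Let $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $p(x)=\min\{\eta(x),1-\eta(x)\}$. The Bayes error is $L^*=\mathbb Ep(X)$, and $H(Y|X)=\mathbb Eh(p(X))$, where $h$ is the binary entropy.

Let $S_n$ be the final CNN store and $g_n$ its NN rule. We study
$$L_n=\mathbb P(g_n(X)\ne Y)\qquad\text{and}\qquad s_n=\mathbb E\#S_n/n.$$
Distance ties have probability zero. We write $\ell=\ell(p)=\log(e/p)$, and read expressions such as $p\ell$ as zero when $p=0$.

#### *3.2.1 Reduction to a local problem*

When a point $w$ is stored, call its nearest previously stored point its *parent*, and let $\rho(w)$ be their distance. For the first point, $\rho=\infty$. Parent and child have opposite labels. We use three facts.

**(F1)** Stored points with $\rho\ge r$ are $r$-separated, meaning that their pairwise distances are at least $r$.

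**(F2)** The children of a point at distances in $[r,2r)$ are $r$-separated, so there are at most $5^d$ of them.

**(F3)** The run with observation $i$ removed agrees with the true run until $i$ is stored.

If the final rule of the run without $i$ misclassifies $i$, then (F3) shows that the true run stores $i$. At that moment, the store is a subset of the final store of the run without $i$. Summing over $i$ in a sample of size $n+1$ gives, for every Borel set $A$,
$$\mathbb P\big(X\in A,\ g_n(X)\ne Y,\ \operatorname{dist}(X,S_n)\ge r\big)\le\frac{\mathbb E\#\{w\in S_{n+1}\cap A:\rho(w)\ge r\}}{n+1}.\tag{2}$$
In particular, $L_n\le s_{n+1}$.

Fix a Lebesgue point $x_0$ of $f$ and $f\eta$ with $f(x_0)>0$. Name the labels so that $\eta(x_0)=p\le1/2$. Move $x_0$ to the origin and magnify space by $(nf(x_0))^{1/d}$. On bounded sets, the intensities of the observations with labels 1 and 0 now converge in $L^1$ to $p$ and $1-p$.

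Let $W$ be a cube centered at the origin. The *rate* of a set of points, a sum over points, or a region is its expected count, total, or volume in $W$, divided by $|W|$. Statements about rates omit terms that vanish when $n\to\infty$ and then $|W|\to\infty$, including boundary terms of fixed width. The $L^1$ convergence has two consequences.

**(P1)** An observation independent of a random set $A\subset W$ falls in $A$ with label 1 with probability $(p\,\mathbb E|A|+o(1))/n$, uniformly in $A$. For label 0, replace $p$ by $1-p$.

**(P2)** Seen from an observation in $W$, the other observations within a fixed distance, listed in the cyclic order that follows it, converge in total variation to the corresponding arrivals of $\Pi$ up to time 1. Let $F$ be a function of this list that grows at most polynomially in its length. Binomial counts have bounded moments, so the sum of $F$ over all observations has rate $\mathbb EF$. Over observations with label 1, it has rate $p\,\mathbb EF$.

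Let $m$ be the rate of $S_n$ and $q$ the rate of the region $\{g_n=1\}$. At its first visit, observation $i$ is independent of the region $A_i$ that is then predicted to be 1. If it has label 1, it is skipped only if it lies in $A_i$. If it has label 0 and lies in $A_i$, it is stored. By (P1),
$$\text{observations with label 1 that are skipped at their first visit have rate at most }2pm.\tag{3}$$

It suffices to estimate $m$ and $q$. To see this, let $Q_x$ be the cube of volume $T/n$ centered at $x$ in the original coordinates. Then
$$s_n=\int\frac{\mathbb E\#(S_n\cap Q_x)}T\,dx,\qquad L_n=\int\frac nT\,\mathbb P(X\in Q_x,\ g_n(X)\ne Y)\,dx.\tag{4}$$
At $x_0$, the integrands are $f(x_0)m$ and $f(x_0)(p+(1-2p)q)+o(1)$, with $|W|=Tf(x_0)$. Both are dominated by $n\mathbb P(X\in Q_x)/T$, which converges to $f$ almost everywhere and in $L^1$. Fatou's lemma, applied first in $n$ and then in $T$, turns local upper and lower bounds into global ones.

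#### *3.2.2 Low noise in a fixed dimension*

**Theorem 2** *For each $d$ there is a bounded function $\varepsilon_d$, with $\varepsilon_d(p)\to0$ as $p\to0$, such that whenever $X$ has a density,*
$$\limsup_{n\to\infty}|L_n-(1+\kappa_d)L^*|\le\mathbb E\big[p(X)\,\varepsilon_d(p(X))\big],$$
$$\limsup_{n\to\infty}|s_n-\kappa_dH(Y|X)|\le\mathbb E\big[h(p(X))\,\varepsilon_d(p(X))\big].$$

**Proof:** By (4), it is enough to show that $m\le C_dp\ell$ and $q\le C_dp$ for all $p$, and that $m\sim\kappa_dp\ell$ and $q\sim\kappa_dp$ as $p\to0$.

*Crude bounds.* Let $r\ge2$. Every stored point has $\rho\ge r$, has label 1, or is a child within $r$ of a parent with label 1. Apply (F1) to the first group. In the third group, count all observations within distance 1 of the parent and apply (F2) beyond that. This gives $m\le C_d(r^{-d}+p\log r)$. Take $r=2p^{-1/d}$, or let $r\to\infty$ if $p=0$.

By (2), (F1) and (P1), the part of $\{g_n=1\}$ at distance at least $r$ from the store has rate at most $C_dr^{-d}$. The remainder is covered by the final cells of the points $x$ with label 1, each intersected with $B(x,r)$. Such a set is convex and contains no observation with label 0. Its volume is therefore at most $U_r(x)$, the version of $U$ centered at $x$ and restricted to subsets of $B(x,r)$. Using (P2) and letting $r\to\infty$ gives $q\le p\,\mathbb EU$.

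*Typical minority observations.* Let $p$ be small and put $R=(p\ell^2)^{-1/d}$. Call an observation $x$ with label 1 *good* if:

1. No other observation with label 1 lies within $2R$ of it.
2. No stored point lies within $R$ of it just before its first visit.
3. It is stored at its first visit.
4. For some $R_k\in[R/\ell,R]$, the observations in $B(x,R_k)$, in the cyclic order following $x$, begin with a cage.

Condition 1 fails at rate at most $C_dp^2R^d$. The store before the first visit is independent of $x$ and is contained in $S_n$, so (P1) shows that condition 2 fails at rate at most $C_dpR^dm$. Condition 3 is covered by (3). Let $G$ be the event for $\Pi$ that corresponds to condition 4. Both $R/\ell$ and the number of available $k$ tend to infinity, so $\mathbb P(G)\to1$. Altogether, the observations with label 1 that are not good have rate at most $\delta p$, where $\delta\to0$ as $p\to0$.

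Suppose that $x$ is good and already stored, and that another observation $z\in B(x,R)$ is visited. Then $z$ has label 0, and its nearest stored point lies in $B(x,2R)$. By condition 1, $z$ is stored exactly when it lies in the cell of $x$. Cells only shrink, so a rejected point of $B(x,R)$ is never stored later. Lemma 1 now applies. The final cell of $x$ and its children within $R/\ell$ are the same functions of its neighborhood as $K_1$ and the accepted points are of $\Pi$ on $G$.

*The error.* By Cauchy–Schwarz, the sum of $U_r(x)$ over the observations with label 1 that are not good has rate at most $p(\delta\,\mathbb EU^2)^{1/2}=o(p)$, uniformly in $r$. For $r\ge R$, this bounds their contribution to $q$ within distance $r$, as well as their contribution to the sum of $|K_1|1_G$. Hence
$$q=p\,\mathbb E[|K_1|1_G]+o(p)=(\kappa_d+o(1))p.$$

*The size.* Let $N$ count the points of $\Pi$ accepted in $B(0,R/\ell)$ by time 1. Write $B_u$ for the centered ball of volume $u$. Scaling gives
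$$\mathbb EN=\int_0^1\mathbb E|K_t\cap B(0,R/\ell)|\,dt=\int_0^{|B(0,R/\ell)|}\mathbb E|K_1\cap B_u|\,\frac{du}u\sim\kappa_d\ell.$$
By (F2), both $N$ and the actual number of children within $R/\ell$ are at most $C_d\ell$ plus the number of points within distance 1. Cauchy–Schwarz again shows that the children within $R/\ell$ of parents with label 1 have rate $(\kappa_d+o(1))p\ell$.

Every other stored point has label 1, has $\rho\ge p^{-1/d}$, or has label 0 and $R/\ell\le\rho<p^{-1/d}$. By (F1) and (F2), these have total rate at most $C_dp\log\ell=o(p\ell)$. □

Since $\kappa_d>1$, CNN violates the Cover–Hart bound in every dimension and for every density, provided the noise is positive and uniformly small enough. On the line, its error is about $2.18L^*$.

#### *3.2.3 The general case: Any noise level and any dimension*

Theorem 2 does not say how small the noise must be relative to $d$. The next result removes that limitation. Define
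$$\Phi=\Phi_d(p)=\min\{(4/3)^{d/2}p,\ \sqrt p\}.$$

**Theorem 3** *Consider any $d$ and any distribution for which $X$ has a density. All limit points of $L_n$ and of $s_n$ lie between*
$$\mathbb E\big[\Phi_d(p(X))\,\ell(p(X))^{-C}\big]\qquad\text{and}\qquad C\,\mathbb E\big[\Phi_d(p(X))\,\ell(p(X))^4\big].$$

The lower bound uses a lemma that applies to any method of selecting observations.

**Lemma 3** *Let $p>0$ and $K\ge1$. Suppose that a random subset $S$ of the sample has rate at most $K\Phi$, and that its points with label 1 have rate at least $p/K$. Then the region where its NN rule predicts 1 has rate at least $c\Phi/(K^8\ell^3)$.*

**Proof:** Put $\phi=\Phi/p$, so that $\theta\phi\le1$ and $p\phi^2\le1$. Let $A=(8K^2\ell)^3$ and $v=\phi/(16KA)$, and choose $r$ with $|B(0,r)|=v$.

The part of $B(x,r)$ that lies in no other ball $B(w,r)$, $w\in S$, belongs to the cell of $x\in S$. The desired rate is therefore at least $pv/K$ minus the rate of the sum of
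$$O(x,w)=|B(x,r)\cap B(w,r)|$$
over $w\in S$ and observations $x\ne w$ with label 1. If $\|x-w\|=tr$, then $O(x,w)\le v(1-t^2/4)_+^{d/2}$.

For pairs with $t^d\le A$, sum over all observations $w$. Since $t^2(1-t^2/4)\le3t/4$ on $[0,1]$, these pairs contribute at most
$$pv^2\int_0^{A^{1/d}}(1-t^2/4)_+^{d/2}\,d\,t^{d-1}\,dt\le pv^2\big(2\theta+\theta(A-1)\big)\le\frac{pv}{8K}.$$

For pairs with $t^d>A$, we have $O(x,w)\le v\theta e^{-d(t^2-1)/6}\le v\theta A^{-1/3}$. Call this last bound $\tau$, and let $T_w$ be the sum of these terms for a fixed $w$. In the Poisson limit, $\mathbb ET_w\le pv^2$ and $\mathbb Ee^{T_w/\tau}\le e^{2pv^2/\tau}$. Since $u_+\le\tau e^{u/\tau}$,
$$\mathbb E(T_w-2pv^2-\tau\ell)_+\le\tau p.$$
Summing this excess over all observations, the distant pairs contribute at most
$$Kp\phi\,(2pv^2+\tau\ell)+\tau p\le\frac{3pv}{8K}.$$
What remains is $pv/(2K)=\Phi/(32K^2A)$. □

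**Proof of Theorem 3:** We first show that $m\le C\ell^4\Phi$. The case $p=0$ was covered in Theorem 2.

*High dimension: $\theta<\sqrt p$.* Choose $r$ with $|B(0,r)|=p^{-1/2}$. Observations that have label 1, or lie within $r$ of one that does, have rate at most $p+\sqrt p$. The other stored points have $\rho\ge r$, so they are $r$-separated. Appendix 3, with $v=p^{-1/2}$ and $\alpha=C_1\sqrt p$, bounds their rate by $C\ell^2\sqrt p$. This bound is trivial if $\alpha\ge1$.

*Low dimension: $\theta\ge\sqrt p$.* Here $d\le4\ell$ and $2^d\le p^{-3}$. Choose $R$ with $|B(0,R/2)|=1/p$. Stored points with label 1 or with $\rho\ge R$ have rate at most $2p$.

Any other stored point $w$ has a parent $x$ with label 1. It lies in the convex set $V$ obtained by intersecting the current cell of $x$ with $B(x,R)$. Put $\gamma=1/(50\ell)$ and $\beta=\beta(\gamma)$. Call $w$ *strong* if storing it removes at least a fraction $\beta$ of $V$, and *weak* otherwise.

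The set $V$ starts with volume at most $2^d/p$. It always contains $B(x,\min\{a/2,R\})$, where $a$ is the distance from $x$ to the nearest other observation. So $x$ has at most $\beta^{-1}\log_+(4^d/(p\xi))$ strong children, where $\xi=|B(0,a)|$ is standard exponential in the Poisson limit. Capping this bound by the number of observations within $R$ lets us apply (P2). Strong children have rate at most $Cp\ell/\beta$.

For weak children, consider the run without observation $i$, continued cyclically forever. For each stored $x$ with label 1, let $V_i(x)$ be its set $V$ at the first moment after $x$ is stored at which $i$ would have been visited. Let $J_i(z)$ count the $x$ with $z\in V_i(x)$. These objects are independent of observation $i$, and (F3) gives two implications.

- If $i$ is a weak child of $x$, it is stored at its first visit after $x$, because cells only shrink. By Lemma 2, it then lies in a specified subset of $V_i(x)$ of volume at most $\gamma|V_i(x)|$.
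- If $i$ has label 0 and lies in some $V_i(x)$, then it is stored, either at that visit or earlier.

We claim that
$$\mathbb EJ_i(z)\le25\ell\,\mathbb P(J_i(z)\ge1)+2p+o(1),\tag{5}$$
uniformly in $i$ and in bounded $z$. Let $B$ be the ball about $z$ of volume $8\ell/p$. Whatever the current rule predicts, each observation of the first pass lands in $B$ and is stored with conditional probability at least $(8\ell-o(1))/n$. So the first pass stores a point of $B$, except with probability $p^8+o(1)$.

When it does, every $x$ counted by $J_i(z)$ at a moment after the first pass lies in $B$. At most one $x$ is counted at the single moment during the first pass. The number of observations in $B$ with label 1 is asymptotically Poisson with mean $8\ell$, and it exceeds $24\ell$ with probability at most $p^8+o(1)$. Hence $\mathbb P(J_i(z)>25\ell)\le2p^8+o(1)$.

Also, $J_i(z)$ is at most the number of observations in $B(z,R)$ with label 1. This count has limiting second moment $2^d+4^d\le2p^{-6}$. Cauchy–Schwarz proves (5).

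Integrate (5) over $z$, sum over $i$, and apply (P1) to the two implications. Weak children have rate at most $\gamma(25\ell m+2p)\le m/2+p$. Therefore
$$m\le3p+Cp\ell/\beta+m/2.$$
Since $1/\beta\le C\ell^3/\theta$, we obtain $m\le C\ell^4p/\theta$.

*The lower bound.* If $p$ is below a small absolute constant, the upper bound gives $m\le1/4$. By (3), stored points with label 1 then have rate at least $p/2$. Lemma 3 with $K=C\ell^4$ gives $p+(1-2p)q\ge\Phi\ell^{-C}$. For larger $p$, the term $p$ alone suffices. The theorem follows from (4) and $L_n\le s_{n+1}$. □

### 3.3 The smallest consistent subset

It is natural to ask whether the factor $(4/3)^{d/2}$ is a defect of Hart's heuristic. In the following setting, even an exact solution of the condensing problem incurs it.

**Theorem 4** *Consider $X$ uniform on $[0,1]^d$ and an independent label with $\mathbb P(Y=1)=p$, where $0<p\le(2d)^{-C_2d}$ for a large absolute constant $C_2$. Let $S_n^*$ be a smallest consistent subset. All limit points of $\mathbb E\#S_n^*/n$, and of the expected error of its NN rule, lie between $\ell^{-C}(4/3)^{d/2}p$ and $\ell^{C}(4/3)^{d/2}p$.*

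**Proof:** Here $\Phi=p/\theta$ and $d\le\ell$. Rescale the cube to volume $n$ and take it as $W$. Lemma 3 remains valid, since an expected $o(n)$ observations lie within any fixed distance of the boundary.

Put $s=\mathbb E\#S_n^*/n$. Since $\#S_n^*\le\#S_n$, Theorem 3 gives $s\le C\ell^4\Phi+o(1)$. Appendix 2 shows that the points with label 1 in any consistent subset have rate at least $cp/d^3$. By Lemma 3, the error of $S_n^*$ is at least $\Phi\ell^{-C}-o(1)$.

We finish with the compression argument of Littlestone and Warmuth (1986). The probability that some subset of size $k$ is consistent and has error above $\epsilon$ is at most $\binom nk(1-\epsilon)^{n-k}$. A union bound over $k$ and Jensen's inequality bound the expected error by $2s\log(e/s)+o(1)$. This gives both the upper bound on the error and the lower bound on $s$. □

## 4. Discussion

The loss of accuracy is a bias towards the locally rare class. The full NN rule gives an isolated minority observation a cell of mean volume 1. CNN trims that cell only when a majority observation lands inside it. By identity (1), the cell settles at the volume where such arrivals are frequent enough to offset how little each one removes. Lemma 2 shows that, up to polynomial factors, no convex shape makes a typical cut smaller than $(3/4)^{d/2}$.

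The exponential growth continues until $d=\log(1/p)/\log(4/3)$. Beyond that dimension, Theorem 3 shows that the error and the stored fraction stay at $\sqrt p$, up to logarithms.

Our results have limits. They concern two classes, Euclidean distance and predictors with a density, and the sample size tends to infinity first. We have not proved that $L_n$ converges at a fixed noise level, nor optimized the logarithmic factors. Theorem 4 requires $d\log(2d)\le c\log(1/p)$, and we do not know whether CNN remains nearly optimal in higher dimensions.

## 5. Conclusion

We have answered Hart's questions with exact constants at low noise, and up to logarithms at every noise level and dimension. One constant, $\kappa_d=(4/3)^{d/2+o(d)}$, governs both the excess error and the size of the store at low noise. In the setting of Theorem 4, an exact search for the smallest consistent subset improves on Hart's rule only by logarithmic factors.

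## Appendix 1

Here, we prove Lemma 2. The first step holds for any measurable $A\subset V$ and any $\lambda>0$:
$$\int_A\int_Ae^{\lambda(2\langle y,z\rangle-\|z\|^2)}\,d\mu(y)\,d\mu(z)\ge\theta\,\mu(A)^2.\tag{6}$$
For finite measures, let $[\nu,\nu']=\iint e^{-\lambda\|y-z\|^2}d\nu(y)\,d\nu'(z)$. This form is positive semidefinite. Put $d\nu=e^{\lambda\|y\|^2/2}1_A\,d\mu$. By symmetrizing in $y,z$ and using the inequality of arithmetic and geometric means, the left side of (6) is at least $[\nu,\nu]$. For the Gaussian measure $\nu'=N(0,I/(2\lambda))$, direct integration gives $[\nu,\nu']=2^{-d/2}\mu(A)$ and $[\nu',\nu']=3^{-d/2}$. Cauchy–Schwarz yields (6).

Scale so that $\sup_{y\in V}\|y\|=1$, and put $\epsilon=\gamma/(4d)$. In some direction, $V$ has width at least 1. Taking cones over a perpendicular section shows that each such section has area at most $d|V|$. Thus $\mu(B(0,\epsilon))\le2d\epsilon=\gamma/2$.

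Write $\beta=\beta(\gamma)\le1/e$, and fix $z\in V$ with $\|z\|\ge\epsilon$ and $b(z)<\beta$. For $y\sim\mu$, let $T=2\langle y,z\rangle/\|z\|^2-1$, so that $b(z)=\mathbb P(T\ge0)$. By the Brunn–Minkowski inequality, $u\mapsto\mathbb P(T\ge u)^{1/d}$ is concave where it is positive. It is nonincreasing, and it is positive at $u=1$ because $z\in V$. Its right tangent at zero gives $\sigma\in[0,1]$ with
$$\mathbb P(T\ge u)\le b(z)(1-\sigma u)_+^d\qquad\text{for all real }u.\tag{7}$$
Since $T\ge-3/\|z\|$, (7) gives $1\le b(z)e^{3d\sigma/\|z\|}$, and so $d\sigma\ge\|z\|/3$. Hence $\lambda_z=d\sigma/\|z\|^2$ lies in $[1/3,d/\epsilon^2]$.

Round $\lambda_z$ up to an integer power $\lambda$ of $1+d^{-1/2}$. At most $C\sqrt d\log(4d/\gamma)$ values of $\lambda$ occur. With $k=\lambda\|z\|^2/\sigma\in[d,d+\sqrt d]$, inequality (7) gives
$$\mathbb Ee^{\lambda\|z\|^2T}\le b(z)\int_{-\infty}^{\infty}k\sigma e^{k\sigma u}(1-\sigma u)_+^d\,du=b(z)\,\frac{e^k\,d!}{k^d}\le5\sqrt d\,\beta.$$
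The last step uses $d!\le e\sqrt d\,(d/e)^d$ and $k-d-d\log(k/d)\le1/2$.

Let $A$ be the set of points $z$ that share a value of $\lambda$. Integrating the last display over $A$ and applying (6) gives $\theta\mu(A)^2\le5\sqrt d\,\beta\mu(A)$. Summing over the values of $\lambda$,
$$\mu\{b<\beta\}\le\gamma/2+Cd\log(4d/\gamma)\,\beta/\theta.$$
This is at most $\gamma$ when the constant in $\beta(\gamma)$ is small enough. □

## Appendix 2

Here, we bound convex sets that contain no point with label 0. Let $u\ge(2d)^{C_0d}$ with $C_0$ large, and put $\epsilon=u^{-3}$. We claim that there are at most $u^{Cd^3}$ pairs $(F,F')$, with $|F|\ge u^{1/2}$ and $|F'|\le u^{3/2}$, such that every open convex $V\supset B(0,\epsilon)$ of volume $u$ satisfies $F\subset V\subset F'$ for one of them.

The set $V$ contains the cone from any of its points to a central section of $B(0,\epsilon)$, so $V\subset B(0,u^{3d})$. Let $\Delta$ be a simplex of largest volume in the closure of $V$. By maximality, points of $V$ have all barycentric coordinates at most 1. Thus $V$ lies in a translate of $-d\Delta$.

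Round the vertices of $\Delta/2$ to a grid of mesh $\epsilon/(4\sqrt d)$, and let $F$ be the $\epsilon/4$-neighborhood of their convex hull. There are at most $u^{Cd^3}$ possible outcomes, and
$$\Delta/2\subset F\subset\Delta/2+B(0,\epsilon/2)\subset V\subset V-V\subset2d(F-F)=:F'.$$
We have $|F|\ge u/(2d)^d$. The inequality $|F-F|\le4^d|F|$ for convex sets (Rogers and Shephard, 1957) gives $|F'|\le(8d)^du$. This proves the claim.

If $a\ge2\epsilon$ and $U>u$, intersect a witnessing set with a centered ball to make its volume exactly $u$. Some $F$ then contains no point with label 0. Therefore
$$\mathbb P(U>u)\le\mathbb P(a<2\epsilon)+u^{Cd^3}e^{-\sqrt u/4}\le Cu^{-3},\tag{8}$$
and $\mathbb EU^2\le C_d$.

Now take the setting of Theorem 4, with the cube rescaled to volume $n$ and $n$ large. Fix an observation $x$ with label 1. Consider the open convex subsets of the cube that contain no observation with label 0 and contain the part of $B(x,a/2)$ inside the cube. Let $k(x)$ be the largest number of other observations with label 1 in such a set. In any consistent subset that includes $x$, the cell of $x$ contains at most $k(x)+1$ observations with label 1.

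The argument for (8) applies to the sets $x+F$ that lie in the cube, and $x$ is within $\epsilon$ of the boundary with probability at most $\epsilon$. So, except with probability $Cu^{-3}$, every set considered contains $B(x,\epsilon)$ and has volume at most $u$. Dilating it about $x$ to volume $u$ shows that it lies in some $x+F'$. Hence
$$\mathbb P(k(x)\ge k)\le Cu^{-3}+u^{Cd^3}(pu^{3/2})^k/k!.$$
Taking $u=p^{-1/2}$ gives $\mathbb P(k(x)\ge k_0)\le Cp^{3/2}$ for an integer $k_0\le Cd^3$. Taking $u=\sqrt k$ gives $\mathbb P(k(x)\ge k)\le Ck^{-3/2}$ for $k\ge1/p$. Together,
$$\mathbb E\big[(k(x)+1)1_{\{k(x)\ge k_0\}}\big]\le C\sqrt p\le1/2.$$
Suppose that a consistent subset has $N_1$ points with label 1. Their cells contain every observation with label 1, so $pn\le k_0\,\mathbb EN_1+pn/2$. Thus $\mathbb EN_1\ge cpn/d^3$.

## Appendix 3

Here, we bound separated subsets of the sample. Let $v=|B(0,r)|\ge1$ and $C_1\theta\le\alpha<1$, where $C_1$ is a large absolute constant. We show that any $r$-separated subset has rate at most
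$$2\alpha+C\log(e/\alpha)\log(ev)/v.$$
By the Poisson limit in Section 3.2.1, we may replace the sample in $W$ by a unit-rate Poisson process.

With $\nu=d/2$, the Fourier transform of $1_{B(0,r)}$ is $v\,\Gamma(\nu+1)(2/t)^\nu J_\nu(t)$, where $t$ is $r$ times the norm of the frequency. The Bessel function satisfies $|J_\nu|\le1$ and is positive on $(0,\nu]$ (Watson, 1944). The transform is therefore at least $-\lambda v$, where
$$\lambda=\Gamma(\nu+1)(2/\nu)^\nu\le C\sqrt d\,(2/e)^{d/2}.$$
Since $2/e<3/4$, we can choose $C_1$ so that $\alpha\ge8\lambda$.

For large $W$, embed it in a torus whose side is longer by $2r$ and whose volume is at most $2|W|$. Parseval's identity gives, for $A\subset W$ with $|A|\ge\alpha|W|/2$,
$$\int_A|A\cap B(z,r)|\,dz\ge v\Big(\frac{|A|^2}{2|W|}-\lambda|A|\Big)\ge\frac{v|A|^2}{4|W|}.\tag{9}$$
Call $z\in A$ *heavy* if $|A\cap B(z,r)|\ge v|A|/(8|W|)$. If $|A|>\alpha|W|$, the points that are not heavy fill less than half of $A$. Otherwise, (9) applied to them would give a contradiction.

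Given an $r$-separated set $I$, start with $A=W$ and $F=\emptyset$. Repeat the following while $|A|>\alpha|W|$:

- If $I$ contains a heavy point, add the lexicographically first one, $z$, to $F$ and remove $B(z,r)$ from $A$.
- Otherwise, remove all heavy points from $A$.

The first kind of step multiplies $|A|$ by at most $1-v/(8|W|)$, and the second by at most $1/2$. So the procedure stops with $I\subset F\cup A$ and $\#F\le k:=1+8|W|\log(1/\alpha)/v$. Running it on $F$ in place of $I$ reproduces every step. The final set is thus a function $A(F)$ of $F$ alone.

By the Mecke formula and a Chernoff bound, the probability that some set $F$ of at most $k$ sample points has at least $t$ other sample points in $A(F)$ is at most
$$\sum_{j\le k}\frac{|W|^j}{j!}\,e^{2\alpha|W|-t}\le v^k\,e^{|W|/v+2\alpha|W|-t}.$$
Hence the largest separated subset has expected size at most $k\log(ev)+|W|/v+2\alpha|W|+1$. Dividing by $|W|$ completes the proof.
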